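# How many Koopman eigenvalues determine a linear parabolic system?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the smallest amount of Koopman spectral data that identifies a one-dimensional parabolic system with unknown constant diffusion, reaction and Robin coefficients. The six dominant eigenvalues, without any Koopman mode, determine the four parameters up to a reflection of the domain, whereas five do not. If at most $j$ boundaries are known to be anti-dissipative, the exact number is $4+j$. On compact parameter sets the reconstruction is Hölder continuous, with exponent $1/5$ for the in-domain coefficients and $1/6$ for all parameters. Neither exponent improves if the whole spectrum is available. With the modes at both boundaries the worst-case number drops to three, and with an additional interior sensor to two. Finally, a sign condition decides whether a plant and its mirror image admit a common linear error feedback regulator.

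## 1 Introduction

The Koopman operator describes a PDE by eigenvalues and modes [8], which can be computed from output data by Hankel-DMD [1] or by Prony's method [6]. Deutscher and Zimmer [3] use this for the data-driven output regulation of parabolic systems. From two eigenvalues and the corresponding modes at three sensors they recover all four plant parameters, and then apply backstepping. Their inverse problem leads to a transcendental equation that may have several solutions, among which one is selected by a numerical test. This raises the question of which data determine the plant uniquely, and how many sensors can be removed.

With one sensor and an unknown initial state, the modal amplitudes are arbitrary and only the eigenvalues remain. For spatially varying coefficients even a complete spectrum is insufficient in general [2]. For finitely many unknowns, the closest results are those of Utyashev and Akhtyamov. If the differential equation is *known*, two eigenvalues identify the boundary conditions of a string with symmetric potential, up to interchanging the ends [9]. An asymmetric potential is treated with three eigenvalues in [10]. Laugesen [7] shows that two eigenvalues determine a rectangle with a *known* nonzero Robin parameter. In the setting of [3] the equation and the boundary conditions are both unknown, so that neither the scale nor the origin of the spectrum is given. No global uniqueness result from finitely many eigenvalues appears to be available for this case.

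A parameter count suggests that four eigenvalues suffice. It is shown in this paper that the correct number is six. For constant coefficients and exact dominant spectral data, the following worst-case numbers are necessary and sufficient.

| Sensors | Prior knowledge | Eigenvalues | Plant determined |
|---|---|---|---|
| both boundaries, one interior point | none | 2, with modes | uniquely |
| both boundaries | none | 3, with modes | uniquely |
| one | no anti-dissipative boundary | 4 | up to reflection |
| one | at most one such boundary | 5 | up to reflection |
| one | none | 6 | up to reflection |

The first row confirms the count in [3] and adds uniqueness. For every non-symmetric plant the interior sensor turns out to be superfluous, even with two modes.

The upper bounds follow from continuing a Prüfer phase to the complex plane. Common eigenvalues then force sign changes of an explicit function, by the orthogonality argument known from multipoint Padé approximation (see, e.g., [5]). The lower bounds rest on a deformation of the plant along which *all* eigenvalues are stationary whenever a boundary is insulated.

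Section 2 states the problem and Section 3 introduces the phase function. Section 4 contains the main results, which concern eigenvalues alone. Koopman modes are added in Section 5. Section 6 treats regulation with one sensor, and Section 7 gives two examples.

*Notation.* A real function has the *pattern* $(+,-,+)$ on an interval if the interval splits into consecutive, possibly empty, subintervals on which the function is $\ge0$, $\le0$ and $\ge0$. Finitely many points are ignored, and other patterns are defined likewise. A function has *at most $m$ sign changes* if it has a pattern of length $m+1$. The letters $c$ and $C$ denote positive constants.

## 2 Problem formulation

Consider the nominal system of [3],

$$
\begin{aligned}
\dot x(z,t)&=\rho x''(z,t)+ax(z,t),\qquad z\in(0,1),\\
x'(0,t)&=q_0x(0,t),\qquad x'(1,t)=q_1x(1,t)+u(t),\\
y(t)&=x(z_0,t),\qquad \eta(t)=(x(0,t),x(1,t)),
\end{aligned}\tag{1}
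$$

with known $z_0\in(0,1)$ and an unknown *plant* $\theta=(\rho,a,q_0,q_1)\in(0,\infty)\times\mathbb R^3$. Its eigenvalues are $\lambda_0>\lambda_1>\dots$, and the eigenfunction $\phi_n$ has exactly $n$ zeros in $(0,1)$. This and the other standard facts of Sturm–Liouville theory used below can be found in [13, Ch. 5].

For $u=0$ the outputs are superpositions of the signals $e^{\lambda_nt}(\phi_n(z_0),\phi_n(0),\phi_n(1))$. Here $\lambda_n$ is a *Koopman eigenvalue* and the vector is its *Koopman mode*. As the initial state is unknown, a mode is available only up to a factor. Disturbances from a finite-dimensional signal model add further exponentials, but do not change these quantities [3, Sec. 3].

It is assumed that the $m$ *dominant* eigenvalues $\lambda_0,\dots,\lambda_{m-1}$ have been extracted from the data. In particular, they must be excited and visible at the sensors in use. They are exact, except in Section 4.3.

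The *mirror image* $\theta^*=(\rho,a,-q_1,-q_0)$ has the eigenfunctions $\phi_n(1-z)$ and the same eigenvalues as $\theta$. Hence eigenvalues can at best determine the pair $\{\theta,\theta^*\}$. A plant is *symmetric* if $\theta=\theta^*$.

The boundary $z=0$ is called *active* (anti-dissipative) if $q_0<0$, and the boundary $z=1$ if $q_1>0$. Let $\Theta_j$ be the set of plants with at most $j$ active boundaries, so that $\Theta_2$ contains all plants. The problem is to find the least $m$ for which the data determine the plant.

## 3 Phase function

Introduce

$$L=\rho^{-1/2},\quad V=-a,\quad h_0=\sqrt\rho\,q_0,\quad h_1=-\sqrt\rho\,q_1,\quad E_n=-\lambda_n .$$

In the coordinate $\zeta=Lz$ the eigenvalue problem reads

$$-\phi''+V\phi=E\phi,\qquad \phi'(0)=h_0\phi(0),\qquad \phi'(L)=-h_1\phi(L).$$

Boundary $l$ is active iff $h_l<0$. Reflection interchanges $h_0$ and $h_1$, so that $|h_0|\ge|h_1|$ is assumed in this section. Put

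$$s=h_0+h_1,\qquad p=h_0h_1,\qquad \alpha_l=V-h_l^2,\qquad \mu=k^2=E-V .$$

Then $\alpha_0\le\alpha_1\le V$, and $\operatorname{sgn}s=\operatorname{sgn}h_0$ if $s\ne0$. The $E_n$ are the zeros, all simple, of

$$\Delta(E)=s\cos kL+(p-k^2)\frac{\sin kL}{k},\tag{2}$$

and $\Delta>0$ on $(-\infty,E_0)$.

For $\operatorname{Im}E\ge0$ take $k$ in the closed first quadrant and define the *phase function*

$$N(E)=kL-\frac1{2\mathrm i}\sum_{l:\,h_l\neq0}\bigl[\operatorname{Log}(k+\mathrm ih_l)-\operatorname{Log}(k-\mathrm ih_l)\bigr].$$

It is analytic for $\operatorname{Im}E>0$. It is continuous up to the real axis, apart from at most logarithmic singularities at those $\alpha_l$ that lie below $V$. On the real axis let $\nu=\frac2\pi\operatorname{Re}N$. Then

$$N(E)=kL-\arctan\frac{h_0}k-\arctan\frac{h_1}k,\qquad E>V,\tag{3}$$

$$\nu(E)=-\sum_{l:\,\alpha_l<E}\operatorname{sgn}h_l,\qquad E\le V,\tag{4}$$

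and (2) becomes

$$2\mathrm ik\Delta=(k+\mathrm ih_0)(k+\mathrm ih_1)e^{-\mathrm ikL}\bigl(1-e^{2\mathrm iN}\bigr).\tag{5}$$

**Lemma 1 (Phase function).**

*(a) One has $\alpha_1<E_1$ and $V<E_2$. Unless both boundaries are active, $V<E_1$. Furthermore:*

- *if $s>0$, then $\alpha_1<E_0$, and even $V<E_0$ if $h_1\ge0$;*
- *if $s<0$, then $E_0<\alpha_0$;*
- *if $s=0$, then $E_0=\alpha_0$ and $N=kL$.*

*(b) $(\nu(E)-2n)(E-E_n)\ge0$ for all $n\ge0$.*

*(c) If $s\ne0$ or $n\ge1$, then $N(E)=n\pi+O(|E-E_n|)$ near $E_n$.*

*(d) On $(-\infty,\alpha_0)$ one has $\nu=0$. On $(\alpha_0,\infty)$ the function $1+\nu$ has the pattern $(-,+)$. On the same interval $1-\nu$ has the pattern $(-,+,-)$ if both boundaries are active, and $(+,-)$ otherwise.*

**Proof.** (a) For $E\le V$ a nontrivial solution has at most one zero. It has none if it satisfies a boundary condition with $h_l\ge0$. This gives the comparisons of $E_1$ and $E_2$ with $V$. For $h_0>0$, $h_1\ge0$ the Rayleigh quotient yields $E_0>V$.

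At $E=\alpha_0$ the solution $e^{h_0\zeta}$ satisfies the left boundary condition, and at $E=\alpha_1$ the solution $e^{h_1(L-\zeta)}$ satisfies the right one. Neither has a zero, so $\alpha_l<E_1$ by Sturm's comparison theorem. The position of $E_0$ now follows from $\Delta(\alpha_l)=se^{h_lL}$.

(b), (c) For $E>V$ the left boundary condition is satisfied by $\cos(k\zeta-\arctan(h_0/k))$. Counting its zeros shows that $N(E)=n\pi$ iff $E=E_n$. The crossing is transversal by (5), and $N\to\infty$ for $E\to\infty$. This proves both claims on $(V,\infty)$.

For $E\le V$, claim (b) is read off from (4) and (a), as is $\nu(E_n)=2n$ whenever $E_n\le V$. It remains to prove (c) for $E_n\le V$ and $s\ne0$. If $E_n<V$, then $E_n\neq\alpha_0,\alpha_1$. Thus $N$ extends analytically to $E_n$, and $N(E_n)$ is real by (5). If $E_n=V$, then $\Delta(V)=s+pL=0$, so $p\neq0$ and

$$N=n\pi+(L+s/p)k+O(k^3)=n\pi+O(k^3).$$

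(d) If at most one $h_l$ is positive, then $\nu\ge-1$. If both are positive, then $\nu\le-1$ on $(\alpha_0,V)$ and $N$ increases on $(V,\infty)$. This settles $1+\nu$.

For $1-\nu$, first let $s\ge0$. Then $\nu\le0$ below $V$ and $N\le kL$ above $V$. At most one $h_l$ is negative, so

$$\frac{\mathrm dN}{\mathrm dk}=L+\sum_l\frac{h_l}{k^2+h_l^2}\ge L-\frac1{2k}>0\qquad\text{wherever }N\ge\frac\pi2 .$$

Hence the pattern is $(+,-)$.

Now let $s<0$, so that $kL<N<kL+\pi$ for $E>V$. There, $N<\pi/2$ holds iff $kL<\pi/2$ and $\cos N>0$, that is, iff $kL<\pi/2$ and

$$\mu-p+s\sqrt\mu\tan(L\sqrt\mu)>0 .$$

The left-hand side is concave in $\mu$, because $\tan$ has nonnegative Taylor coefficients. It equals $-p$ at $\mu=0$. Hence $\{E>V:\nu<1\}$ is empty or an interval, and the interval starts at $V$ if $p\le0$. On $(\alpha_0,V)$, (4) gives $\nu\le1$ if $p\le0$ and $\nu\ge1$ if $p>0$. This yields the stated patterns. □

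Now consider two plants $\theta$, $\tilde\theta$ that share $E_0$ and $E_1$, ordered such that $V\le\tilde V$. Let

$$I=(-\infty,\tilde V),\qquad \xi=\nu-\tilde\nu .$$

**Lemma 2 (Sign changes).** *Let $J$ be a finite index set with $|J|\ge2$ and $E_n=\tilde E_n$ for $n\in J$. Assume $0\notin J$ if $s\tilde s=0$, and put $P(E)=\prod_{n\in J}(E-E_n)$. If $\xi/P$ has at most $|J|-2$ sign changes on $I$, then $\tilde\theta\in\{\theta,\theta^*\}$.*

**Proof.** Choose a real polynomial $Q\neq0$ of degree at most $|J|-2$ with $Q\xi/P\ge0$ on $I$. The function

$$H=\frac{Q\,(N-\tilde N)}{P\,\tilde k}$$

is analytic in the upper half-plane and $O(|E|^{-2})$ at infinity. By Lemma 1(c), $(N-\tilde N)/P$ is bounded near the zeros of $P$. Hence $H$ has finitely many singularities on the real axis, each at most of inverse square root type. Cauchy's theorem gives $\int_{\mathbb R}H\,\mathrm dE=0$. Since $H$ is real on $(\tilde V,\infty)$, the imaginary part of this identity is

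$$\int_I\frac{Q(E)\,\xi(E)}{P(E)\sqrt{\tilde V-E}}\,\mathrm dE=0 .$$

Thus $\xi=0$ almost everywhere on $I$.

Now $\tilde\nu$ is piecewise constant on $I$, while $\nu$ is analytic and nonconstant on $(V,\infty)$. Therefore $V=\tilde V$. The step function (4) determines $\{h_0,h_1\}$ unless it vanishes identically. In that case $s=\tilde s=0$ and $h_0^2=V-E_0=\tilde h_0^2$. Finally, $N-\tilde N=(L-\tilde L)k$ has at least two zeros, so $L=\tilde L$. □

The factors $E-E_n$ with $n\ge2$ do not vanish on $I$. It therefore suffices to study

$$g(E)=\frac{\xi(E)}{(E-E_0)(E-E_1)} .$$

Suppose $\tilde s\neq0$ and let $\sigma=\operatorname{sgn}\tilde s$. Split $I$ into the possibly empty intervals $I_1=(-\infty,\tilde\alpha_0)$, $I_2=(\tilde\alpha_0,\tilde\alpha_1)$ and $I_3=(\tilde\alpha_1,\tilde V)$. Lemma 1(a) for $\tilde\theta$ and Lemma 1(b) for $\theta$ give the following.

- **(G1)** On $I_1$ one has $\tilde\nu=0$ and $E<E_1$, so $g\le0$. If $\tilde\alpha_0\le\alpha_0$, then $g=0$ on $I_1$.
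- **(G2)** On $I_2$ one has $\tilde\nu=-\sigma$, and the denominator has the sign $\sigma$. So $g$ has the sign of $1+\sigma\nu$.
- **(G3)** On $I_3$ one has $\tilde pg\ge0$ with $\tilde p\ne0$. Indeed, if $\tilde p<0$, then $\tilde\nu=0$ and $E<E_1$. If both $\tilde h_l$ are negative, then $\tilde\nu=2$ and $E>E_0$. If both are positive, then $\tilde\nu=-2\le\nu$ and $E<E_0$.

## 4 Identification from Koopman eigenvalues

### 4.1 Uniqueness

**Theorem 3 (Uniqueness).** *Let $j\in\{0,1,2\}$. If $\theta,\tilde\theta\in\Theta_j$ have the same $4+j$ dominant eigenvalues, then $\tilde\theta\in\{\theta,\theta^*\}$.*

**Proof.** Normalize and order the plants as in Section 3. If $\tilde s=0$, then $E_1>\tilde V$ and $\xi=\nu$ on $I$. By Lemma 1(b), $\xi$ has at most one sign change, and Lemma 2 applies with $J=\{1,2,3\}$.

Let $\tilde s\ne0$. Combine (G1) and (G2) with Lemma 1(d), and note that either $g=0$ on $I_1$ or $I_2\subset(\alpha_0,\infty)$. This gives the following patterns of $g$ on $(-\infty,\tilde\alpha_1)$.

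| Case | $\tilde\alpha_0\le\alpha_0$ | $\tilde\alpha_0>\alpha_0$ |
|---|---|---|
| $\sigma=1$ | $(+,-,+)$ | $(-,+)$ |
| $\sigma=-1$, $\theta\in\Theta_1$ | $(+,-)$ | $(-,+,-)$ |
| $\sigma=-1$, $\theta\notin\Theta_1$ | $(+,-,+,-)$ | $(-,+,-)$ |

By (G3), the interval $I_3$ adds a sign change in the first row only if $\tilde\theta\notin\Theta_0$. In the other rows it does so only if $\tilde\theta\notin\Theta_1$. In all cases $g$ has at most $2+j$ sign changes on $I$. If $s\neq0$, Lemma 2 with $J=\{0,\dots,3+j\}$ completes the proof.

If $s=0$, use $J=\{1,\dots,3+j\}$. It must be shown that $\xi/(E-E_1)$ has at most $1+j$ sign changes. Here $\nu\ge0$, $E_0=\alpha_0$ and $\theta\in\Theta_1$.

For $\sigma=1$ one has $\tilde\nu\le0$ on $I$ and $E_1>\tilde V$, so there is no sign change. For $\sigma=-1$ the function $\xi$ vanishes on $(-\infty,E_0)$, so $\xi/(E-E_1)$ has the pattern of $g$. By the second row there are at most two sign changes if $\tilde\theta$ has one active boundary, and at most three if it has two. □

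**Remark 4.** It matters that the eigenvalues are known to be the dominant ones. Every eigenvalue of $(\rho,a,0,0)$ is also one of $(\rho/25,a,0,0)$. For $z_0=1/2$ even the corresponding Koopman modes agree. ◁

### 4.2 Lower bounds

By (2), the spectrum depends only on $(L,V,s,p)$. The next lemma describes the curves in this parameter space along which three eigenvalues are constant. Nearby points with $s^2<4p$ are admitted as auxiliary points. The proof is given in the Appendix.

**Lemma 5 (Local coordinates).** *Near the point $(L,V,s,p)$ of any plant $\theta_\circ$, all $E_n$ are real analytic and $(E_0,E_1,E_2,V)$ are analytic coordinates. Let $\partial=\partial/\partial V$ in these coordinates.*

*(a) Up to analytic multiples of $p$,*

$$\partial L=0,\qquad\partial s=-\frac L2,\qquad\partial p=-\frac{1+Ls}2 .\tag{6}$$

*Hence the order $r$ to which $V\mapsto p$ vanishes at $\theta_\circ$ is at most two. One has $r=2$ iff $p=0$ and $Ls=-1$, and then $\partial^2p=L^2/4$.*

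*(b) For $n\ge3$ one has $\partial E_n=p\,w_n$ with analytic $w_n$. The functions $w_n$, $\partial w_n$ and $\partial^2w_n$ are uniformly $O(n^2)$.*

*(c) For $0\le i\le r$, the Wronskian of $w_3,\dots,w_{3+i}$ with respect to $V$ does not vanish at $\theta_\circ$.*

A curve with constant $(E_0,E_1,E_2)$ is called a *$V$-line*. By (b), all remaining eigenvalues turn around simultaneously where $p$ changes sign. This is used to make them return to their initial values.

**Theorem 6 (Lower bounds).** *For each $j\in\{0,1,2\}$ there are two plants in $\Theta_j$ with different reaction coefficients and the same $3+j$ dominant eigenvalues. More precisely, the following pairs exist for all small $\varepsilon>0$.*

*(i) There are plants*

$$\theta^\pm=\Bigl(1+O(\varepsilon^3),\ \pm\varepsilon,\ -\tfrac{\varepsilon^2}{12}+O(\varepsilon^3),\ 1\mp\tfrac\varepsilon2+O(\varepsilon^2)\Bigr)$$

*with $\lambda_n^+=\lambda_n^-$ for $n\le4$ and $|\lambda_n^+-\lambda_n^-|\le Cn^2\varepsilon^5$ for all $n$.*

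*(ii) There are plants $\theta^\pm\in\Theta_1$ with $a^\pm=\pm\varepsilon$, tending to $(1,0,0,0)$, with $\lambda_n^+=\lambda_n^-$ for $n\le3$ and $|\lambda_n^+-\lambda_n^-|\le Cn^2\varepsilon^3$ for all $n$. The distance of $\theta^+$ from both $\theta^-$ and its mirror image is at least $c\sqrt\varepsilon$.*

**Proof.** For $j=0$ take two points of a $V$-line near a plant with $h_0>h_1>0$.

(i) Apply Lemma 5 at $(L,V,s,p)=(1,0,-1,0)$, where $r=2$. Consider the $V$-line through the centre $(1,0,-1+\varepsilon B,\varepsilon^2A)$, with $A$ and $B$ to be chosen. At $V=\varepsilon\tau$, $|\tau|\le1$, Lemma 5(a) gives

$$p=\varepsilon^2\bigl(A-\tfrac12B\tau+\tfrac18\tau^2\bigr)+O(\varepsilon^3).$$

The end points $V=\pm\varepsilon$ share $E_0,E_1,E_2$. They also share $E_3$ and $E_4$ iff

$$\int_{-\varepsilon}^{\varepsilon}p\,w_n\,\mathrm dV=0,\qquad n=3,4 .\tag{7}$$

By Lemma 5(c), $w_3$ and $w_4$ can be replaced in (7) by linear combinations of the form $1+O(V^2)$ and $V+O(V^2)$, which depend analytically on the centre. After division by $\varepsilon^3$ and $\varepsilon^4$, respectively, the equations become

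$$2A+\tfrac1{12}+O(\varepsilon)=0,\qquad-\tfrac13B+O(\varepsilon)=0 .$$

The left-hand sides are analytic in $(A,B,\varepsilon)$. The implicit function theorem yields a solution $A=-\frac1{24}+O(\varepsilon)$, $B=O(\varepsilon)$. At $V=\pm\varepsilon$, (6) then gives

$$L=1+O(\varepsilon^3),\qquad s=-1\mp\tfrac\varepsilon2+O(\varepsilon^2),\qquad p=\tfrac{\varepsilon^2}{12}+O(\varepsilon^3).$$

The roots of $h^2-sh+p$ are real. Placing the small root at $z=0$ and using $a=-V$ yields $\theta^\pm$.

(ii) Apply Lemma 5 at $(1,0,0,0)$, where $r=1$, with the centre $(1,0,s_c,\varepsilon A)$. Now

$$p=\varepsilon\bigl(A-\tfrac12(1+s_c)\tau\bigr)+O(\varepsilon^2),$$

and the equation for $n=3$ in (7) becomes $2A+O(\varepsilon)=0$. It has a solution $A=O(\varepsilon)$, uniformly for small $s_c$. Choose $s_c=2\sqrt\varepsilon$. At $V=\pm\varepsilon$ one obtains $L=1+O(\varepsilon^2)$, $s=2\sqrt\varepsilon+O(\varepsilon)$ and $p=\mp\varepsilon/2+O(\varepsilon^{3/2})$. Up to $O(\varepsilon)$, the two pairs of roots are

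$$\sqrt\varepsilon\,\bigl(1\pm\sqrt{3/2}\bigr)\qquad\text{and}\qquad\sqrt\varepsilon\,\bigl(1\pm\sqrt{1/2}\bigr).$$

Thus both end points are plants in $\Theta_1$ with the stated distance.

It remains to estimate the other eigenvalues. In both constructions $p=O(\varepsilon^r)$, and $p$ is orthogonal to $w_3,\dots,w_{2+r}$ on $[-\varepsilon,\varepsilon]$. By Lemma 5(b),(c), every $w_n$ differs there from a linear combination of these $r$ functions by $O(n^2\varepsilon^r)$. Hence $\int_{-\varepsilon}^{\varepsilon} pw_n\,\mathrm dV=O(n^2\varepsilon^{2r+1})$. □

### 4.3 Sensitivity to eigenvalue errors

For two plants let

$$\delta=\max_{n\le5}|\lambda_n-\tilde\lambda_n|,\qquad\delta_\infty=\sup_{n\ge0}\frac{|\lambda_n-\tilde\lambda_n|}{1+n^2}.$$

The weight in $\delta_\infty$ reflects the quadratic growth of the eigenvalues.

**Theorem 7 (Sharp Hölder exponents).** *For every compact set of plants there is a $C$ such that all $\theta,\tilde\theta$ in this set satisfy*

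$$|\rho-\tilde\rho|+|a-\tilde a|\le C\delta^{1/5},\qquad\min\{|\tilde\theta-\theta|,|\tilde\theta-\theta^*|\}\le C\delta^{1/6}.$$

*The first exponent cannot be increased in any neighbourhood of $(1,0,0,1)$, nor the second in any neighbourhood of $(1,0,0,0)$. This remains true if $\delta$ is replaced by $\delta_\infty$.*

**Proof.** Sharpness follows from Theorem 6 and $\delta\le26\,\delta_\infty$.

For the estimates, first let both points $(L,V,s,p)$ lie in a small coordinate box of Lemma 5 around a plant $\theta_\circ$. Move the second point onto the $V$-line of the first, keeping $\tilde V$. This changes its parameters and its six dominant eigenvalues by $O(\delta)$. On the resulting segment, of length $t=|V-\tilde V|$, one has

$$\int p\,w_n\,\mathrm dV=O(\delta),\qquad 3\le n\le3+r .$$

By Lemma 5(c) there is a linear combination $\psi$ of these $w_n$, with bounded coefficients, such that $\psi-p=O(t^{r+1})$ on the segment. Since $|\partial^rp|\ge c$ in the box, the $L_2$-norm on the segment satisfies $\|p\|\ge ct^{r+1/2}$. For a small box it follows that

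$$C\delta\ge\int p\psi\,\mathrm dV\ge\|p\|\bigl(\|p\|-Ct^{r+3/2}\bigr)\ge ct^{2r+1}.$$

Hence the two points $(L,V,s,p)$ differ by $O(\delta^{1/(2r+1)})$. As $r\le2$, this gives the first estimate locally.

The unordered roots of $h^2-sh+p$ are Hölder continuous in $(s,p)$ with exponent $1/2$. This gives the second estimate for $r\le1$. For $r=2$ the roots at $\theta_\circ$ are $0$ and $-1/L$. Being distinct, they depend Lipschitz continuously on $(s,p)$, and the exponent is $1/5$.

If one of the estimates failed on a compact set, there would be a convergent sequence of pairs with $\delta\to0$ along which it fails for every constant. By Theorem 3 the two limits have the same $(L,V,s,p)$. This contradicts the local estimate. □

## 5 Identification from Koopman modes

The output $\eta$ provides the ratios $\gamma_n=\phi_n(1)/\phi_n(0)$. Using $y$ as well adds $\phi_n(z_0)/\phi_n(0)$.

**Theorem 8 (Two and three sensors).** *The following holds within the set of all plants.*

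*(i) A non-symmetric plant is determined by $\lambda_0,\lambda_1,\gamma_0,\gamma_1$.*

*(ii) A symmetric plant is never determined by these data. It is determined once either $\lambda_2$ or $\phi_0(z_0)/\phi_0(0)$ is added.*

*(iii) No plant is determined by $\lambda_0$ and $\phi_0$.*

**Proof.** For an eigenfunction, $\phi'^2+(E_n-V)\phi^2$ is constant in $\zeta$. With $\alpha_l=V-h_l^2$ labelled by the actual boundaries, this gives

$$E_n-\alpha_0=\gamma_n^2(E_n-\alpha_1),\qquad n=0,1.\tag{8}$$

If $\gamma_0^2=\gamma_1^2$, then (8) implies $\gamma_0^2=1$ and $h_1=\pm h_0$. In the case $h_1=-h_0$ one has $\phi_0=e^{q_0z}$, so $h_0=h_1=0$. Conversely, a symmetric plant has $\gamma_0=1$ and $\gamma_1=-1$. Thus the data show whether the plant is symmetric. For two plants with the same data, the notation of Section 3 is used.

(i) Here (8) determines $\alpha_0$ and $\alpha_1$. If they are equal, then $q_0=q_1=\ln\gamma_0$. Once $q_0$ and $q_1$ are known, so are the distinct numbers $(\lambda_n-a)/\rho$, and $\lambda_0,\lambda_1$ give $\rho$ and $a$.

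Otherwise reflect both plants, if necessary, so that $\alpha_0<\alpha_1$. Then $s\tilde s\ne0$. By Lemma 1(a), $h_0$ and $\tilde h_0$ both have the sign of $E_0-\alpha_0$. Hence $\xi=0$ on $(-\infty,\alpha_1)$ by (4), and $g$ has no sign change by (G3). Lemma 2 with $J=\{0,1\}$ gives $\tilde\theta\in\{\theta,\theta^*\}$. The mirror image is excluded because $\alpha_0\ne\alpha_1$.

(ii) For every choice of $q_0=-q_1$ one can select $\rho$ and $a$ to match $\lambda_0$ and $\lambda_1$. This proves the first claim.

Suppose that $\lambda_2$ is also shared. If $\tilde s\neq0$, then $I_2$ is empty, and $g$ has at most one sign change by (G1) and (G3). For $s\ne0$, Lemma 2 applies with $J=\{0,1,2\}$. For $s=0$ one has $E_0=V$, and Lemma 1(a) for $\tilde\theta$ gives $V<\tilde V$. Since $N=kL$, the function $H$ is $O(|E-E_0|^{-1/2})$ near $E_0$. Thus the proof of Lemma 2 remains valid for this $J$. If $\tilde s=0$, then $E_0=\tilde V$ and $\xi=\nu\le0$ on $I$, so $J=\{1,2\}$ can be used.

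For the last claim note that $\phi_0=\cos(\kappa(z-\frac12))$ with $\kappa^2=(a-\lambda_0)/\rho<\pi^2$. Hence

$$\frac{\phi_0(z_0)}{\phi_0(0)}=\prod_{l=1,3,5,\dots}\frac{l^2\pi^2-(2z_0-1)^2\kappa^2}{l^2\pi^2-\kappa^2}.$$

Every factor is positive and strictly increasing in $\kappa^2$. So the ratio determines $\phi_0$, hence $q_0=-q_1$, and then $\rho$ and $a$.

(iii) Replacing $(\rho,a)$ by $(c\rho,\lambda_0+c(a-\lambda_0))$ preserves $\lambda_0$ and $\phi_0$. □

## 6 Regulator design with one sensor

With $y$ as the only sensor, Theorem 3 leaves the two candidates $\theta$ and $\theta^*$. They differ as control systems, because the input acts at $z=1$ in both. This section determines when the ambiguity is harmless. Error feedback is considered in place of the state feedback of [3], since no further measurement is available.

With $\kappa^2=(\lambda-a)/\rho$, the transfer functions from $u$ to $y$ are $b/\chi$ and $b^*/\chi$, where

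$$
\begin{aligned}
\chi(\lambda)&=(q_0-q_1)\cosh\kappa+(\kappa^2-q_0q_1)\frac{\sinh\kappa}\kappa,\\
b(\lambda)&=\cosh\kappa z_0+q_0\frac{\sinh\kappa z_0}\kappa,\qquad b^*(\lambda)=\cosh\kappa z_0-q_1\frac{\sinh\kappa z_0}\kappa .
\end{aligned}
$$

The zeros of $b$ and $b^*$ are real, being eigenvalues of self-adjoint problems on $(0,z_0)$.

Let $m_S$ be the real minimal polynomial of the signal model, with all roots on the imaginary axis. A *regulator* is an exponentially stabilizing, finite-dimensional LTI feedback $u=-(k_n/k_d)e_y$ of the tracking error $e_y$. Here $k_n/k_d$ is real and proper, and the monic characteristic polynomial $k_d$ contains the internal model $m_S$ as a factor (see [4]). The choice $m_S=1$ corresponds to stabilization only.

The closed-loop operator is associated with a closed sectorial form and has a compact resolvent. Its eigenvalues are the zeros of $k_d\chi+k_nb$. Thus exponential stability holds iff this function has no zero in $\operatorname{Re}\lambda\ge0$. The next result adapts the classical parity interlacing argument [11, 12] to the mirror pair.

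**Theorem 9 (Common regulator).** *Let $\Sigma$ consist of the eigenvalues $\lambda_n\ge0$, together with $0$ if $m_S(0)=0$. Then $\theta$ and $\theta^*$ have a common regulator iff $bb^*>0$ on $\Sigma$.*

**Proof.** *Necessity.* The functions $k_d\chi+k_nb$ and $k_d\chi+k_nb^*$ are positive for large real $\lambda$, and hence on $[0,\infty)$. On $\Sigma$ they reduce to $k_nb$ and $k_nb^*$.

*Sufficiency.* Let $\mathcal H$ be the algebra of functions that are analytic in $\operatorname{Re}\lambda>0$, real on the real axis, and continuous on the closed half-plane including $\infty$. Real polynomials in $1/(\lambda+1)$ are uniformly dense in $\mathcal H$. With $\Pi=\prod_{\lambda_n\ge0}\frac{\lambda-\lambda_n}{\lambda+1}$ define

$$M=\frac{\Pi\, m_S}{(\lambda+1)^{\deg m_S}},\qquad B=\frac{\Pi b}\chi,\qquad B^*=\frac{\Pi b^*}\chi .$$

These belong to $\mathcal H$, and $B(\infty)=B^*(\infty)=0$. Zeros below are taken in the closed right half-plane and with multiplicity.

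Neither $B$ nor $B^*$ vanishes at a zero of $M$. Hermite interpolation therefore gives a rational $Y\in\mathcal H$ with $X=(1-YB)/M\in\mathcal H$. For any $Q\in\mathcal H$, the functions $X_1=X-QB$ and $Y_1=Y+QM$ satisfy

$$X_1M+Y_1B=1,\qquad X_1M+Y_1B^*=U+QW,\tag{9}$$

where $U=1+Y(B^*-B)$ and $W=M(B^*-B)$. If $\theta=\theta^*$, take $Q=0$.

Otherwise $b-b^*=(q_0+q_1)\sinh(\kappa z_0)/\kappa$ shows that $W$ has finitely many zeros, and that $|W|\ge e^{-C|\lambda|^{1/2}}$ for large $|\lambda|$. At each zero of $W$, the value of $U$ is $1$ or $b^*/b$. It is nonzero, and it is positive if the zero is real. Hence there is a rational $f\in\mathcal H$ with $f(\infty)=0$ such that $e^f-U$ vanishes at the zeros of $W$. Then

$$Q=e^{-\varepsilon(\lambda+1)^{3/4}}\,\frac{e^f-U}W\in\mathcal H .$$

Since $e^f-U$ vanishes at infinity, $U+QW\to e^f$ uniformly as $\varepsilon\to0^+$.

So both functions in (9) can be made bounded away from zero. This persists when $X_1$ and $Y_1$ are replaced by close rational approximations in $\mathcal H$. In particular $X_1(\infty)\ne0$. Clearing the stable denominators in

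$$\frac{k_n}{k_d}=\frac{(\lambda+1)^{\deg m_S}\,Y_1}{m_S\,X_1}$$

gives a common regulator. □

For $z_0=1/2$, as in the example of [3], the ambiguity cannot be removed by recording $y$ for longer with $u=0$. If $x(z,t)$ is a free response of $\theta$, then $x(1-z,t)$ is one of $\theta^*$ with the same output. Moreover,

$$b(\lambda_n)\,b^*(\lambda_n)=\frac{\phi_n(1/2)^2}{\phi_n(0)\phi_n(1)}$$

is positive for $n=0$ and nonpositive for $n=1$. Theorem 9 thus has the following consequence.

**Corollary 10 (Midpoint sensor).** *Let $z_0=1/2$. If $\lambda_1\ge0$, then no method that maps a free response of $y$ to a finite-dimensional LTI error feedback succeeds in stabilizing both $\theta$ and $\theta^*$. If $\lambda_1<0$, a common regulator exists iff $m_S(0)\ne0$ or $b(0)b^*(0)>0$.*

## 7 Example

The plant in [3] is $\theta=(1.5,\,8,\,2.5,\,-2)\in\Theta_0$ with $z_0=1/2$, $\lambda_0\approx3.2$ and $\lambda_1\approx-17.6$. It is not symmetric, so by Theorem 8 two modes at the boundaries identify it.

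No eigenfunction vanishes at $1/2$, as it would then be odd about this point and force symmetry. Hence all eigenvalues are visible in $y$, and the four dominant ones determine $\{\theta,\theta^*\}$ within $\Theta_0$. Since $\sqrt{a/\rho}<\pi$, both $b(0)$ and $b^*(0)$ are positive. Given these four eigenvalues and the signal model, a regulator can therefore be designed without either boundary sensor.

The second example shows the size of the effect in Theorem 6(i). Let $L=1$, $s=-1-V/2$ and $p=V^2/8-\varepsilon^2/24$. With $G(\mu)=\sin\sqrt\mu/\sqrt\mu$, differentiating (2) along this curve gives exactly $\mathrm d\Delta/\mathrm dV=-pG'(E-V)$. Two integrations by parts yield

$$\Delta\big|_{V=\varepsilon}-\Delta\big|_{V=-\varepsilon}=-\frac1{96}\int_{-\varepsilon}^\varepsilon(V^2-\varepsilon^2)^2\,G'''(E-V)\,\mathrm dV .$$

For $\varepsilon=1/2$ the end points are, after rounding,

$$(1,\ 0.5,\ -0.0289,\ 0.7211)\qquad\text{and}\qquad(1,\ -0.5,\ -0.0169,\ 1.2331).$$

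One has $|G'''(\mu)|\le1/700$ for $\mu\ge-3$. Hence the characteristic functions of the unrounded plants differ by less than $5\cdot10^{-7}$ on $E\ge-2.5$, a range containing both spectra. Their reaction coefficients differ by $1$.

## 8 Concluding remarks

For constant coefficients, the two boundary sensors in [3] can be traded for four additional dominant eigenvalues, and in general not for fewer. The price is a reflection ambiguity and a worst-case Hölder sensitivity. The results start from spectral data and do not bound the error of the Hankel-DMD itself, but any such bound can be inserted into Theorem 7. The corresponding numbers for coupled parabolic systems and for piecewise constant coefficients are left for future work.

## Appendix A. Proof of Lemma 5

Define the polynomials

$$R(\mu)=(\mu-p)^2+s^2\mu,\qquad D(\mu)=LR(\mu)+s(\mu+p),$$

and let $\mu_n=E_n-V$.

*Continuation.* The simple zeros $E_0,E_1,E_2$ of $\Delta$ continue analytically. For $E>V$ one has $N=kL-\arg(\mu-p+\mathrm iks)$ and $\mathrm dN/\mathrm dk=D/R$. At $\theta_\circ$,

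$$R=(\mu+h_0^2)(\mu+h_1^2),\qquad D/R\ge L-1/k .$$

Hence $R,D\ge c\mu^2$ for $kL\ge\pi$, throughout a neighbourhood of $\theta_\circ$. Since $kL>2\pi$ at $E_3$ by (3), the equations $N=n\pi$ continue all $E_n$ with $n\ge3$ to one common neighbourhood. There $E_n=O(n^2)$.

*Coordinates.* Write $\Delta=sF+(p-\mu)G$ with $F=\cos kL$ and $G=\sin(kL)/k$, and note that $F^2+\mu G^2=1$. At a zero of $\Delta$ with $(\mu-p,s)\ne0$ one has $(F,G)=\tau(\mu-p,s)$ for some $\tau\ne0$. Using $F_\mu=-LG/2$ and $2\mu G_\mu=LF-G$, one obtains

$$(\Delta_s,\Delta_p,\Delta_L)=\tau\,(\mu-p,\ s,\ -R),\qquad 2\mu\Delta_\mu=-\tau D .\tag{10}$$

For $s\ne0$ the three polynomials in the first formula have degrees $1$, $0$ and $2$. The gradients at $\mu_0,\mu_1,\mu_2$ are therefore independent.

For $s=0$ one has $\mu_0=p\le0$, and the gradient at $\mu_0$ is $(F,G,0)$ with $G>0$. The other two gradients are nonzero multiples of $(1,0,p-\mu_n)$, $n=1,2$. Again the three are independent. Thus $(E_0,E_1,E_2,V)$ are coordinates.

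*Claims (a) and (b).* Apply $\partial$ to $\Delta(E_n)=0$ and use (10). This gives

$$D(\mu_n)\,\partial E_n=T(\mu_n),\qquad T(\mu)=D(\mu)+2\mu\bigl[(\mu-p)\,\partial s+s\,\partial p-R(\mu)\,\partial L\bigr],$$

first for $s\ne0$ and then everywhere by continuity. The polynomial $T$ has degree at most three and vanishes at $\mu_0,\mu_1,\mu_2$. With $P(E)=\prod_{n\le2}(E-E_n)$ it follows that

$$T(\mu)=-2\,\partial L\;P(V+\mu).$$

Moreover $T(0)=p(Lp+s)=p\Delta(V)$. Let $\omega$ be the value of the entire function $\Delta/P$ at $E=V$. It is analytic in the parameters. It is nonzero, because the zeros of $\Delta$ are simple and $E_3>V$. Therefore

$$-2\,\partial L=p\,\omega,\qquad \partial E_n=p\,w_n,\qquad w_n=\frac{\omega\,P(E_n)}{D(\mu_n)},\quad n\ge3 .\tag{11}$$

For $kL\ge\pi$, the $i$-th $E$-derivative of $P(E)/D(E-V)$ is $O(\mu^{1-i})$, and the same holds after differentiation with respect to the parameters. Together with (11) and the chain rule, this gives the bounds in (b).

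For $p=0$, (11) gives $\partial L=0$ and $T\equiv0$. The latter reads

$$(L+2\,\partial s)\,\mu^2+s\,(1+Ls+2\,\partial p)\,\mu\equiv0 .$$

This proves (6) on $\{p=0\}$, by continuity also at $s=0$. An analytic function of $(L,V,s,p)$ that vanishes on this hyperplane is an analytic multiple of $p$. The statements about $r$ follow by differentiating (6).

*Claim (c).* For $r=0$ it suffices that $w_3\ne0$, which holds by (11). Let $r\ge1$ and $n\ge3$. Inserting (6) and $\partial\mu_n=-1+O(p)$ into the derivative of

$$D(\mu_n)=L\mu_n^2+(Ls^2-2Lp+s)\mu_n+p(Lp+s)$$

gives

$$\partial\bigl[D(\mu_n)\bigr]=-\tfrac32\bigl(L\mu_n+Ls^2+s\bigr)+O(p)=-\frac{3D(\mu_n)}{2\mu_n}+O(p).$$

Thus $D(\mu_n)\mu_n^{-3/2}$ and $E_n$ both have the $V$-derivative $O(p)$. On the $V$-line through $\theta_\circ$, where $p=O(|V-V_\circ|^r)$, it follows that

$$w_n=c_n\,\omega\,(E_{n,\circ}-V)^{-3/2}+O(|V-V_\circ|^{r+1}),\qquad c_n\ne0 .$$

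The Wronskians in (c) involve only derivatives of order at most $r$. They are therefore nonzero multiples of Vandermonde determinants in the distinct numbers $1/(E_{n,\circ}-V_\circ)$. □
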